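\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=25mm,right=25mm,top=30mm,bottom=30mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tridiag}{\operatorname{tridiag}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\re}{\operatorname{Re}}

\title{Approximating the exponential of tridiagonal Toeplitz matrices by a nearly minimal number of monotone three-point steps, with applications to the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tatari and Hamadi approximate the exponential of a tridiagonal Toeplitz matrix by a banded matrix, and obtain a wide-stencil method for the heat equation that satisfies the maximum principle. We ask how many three-point steps, each satisfying the maximum principle and acting on a single vector, are needed to do the work of one such wide step. The bandwidth $d$ is a lower bound, and we show that it is almost attained. Let $A$ be tridiagonal, of any size, with nonnegative off-diagonal entries, nonpositive row sums and constant diagonal $-\lambda$. For integers $2\le q\le\lambda/100$, a product of $d+4q+1$ nonnegative tridiagonal contractions approximates $\exp(A)$ in the infinity norm as well as the best $d$-banded matrix does, up to an additional error $4(q/\lambda)^{(q-1)/2}$. For the heat equation with large mesh ratio $\mu$ and a tolerance $\mu^{-p}\le\varepsilon\le1/2$, the least number of steps that suffices for all matrix sizes is therefore $2\sqrt{\mu}\,\erfc^{-1}(\varepsilon)+O_p(1)$. On the infinite grid, coefficients of spatial period two achieve this, whereas translation-invariant steps number at least $(2\mu-1)(1-5\varepsilon)$. For a variable diagonal whose entries are comparable and large enough, the excess over $d$ is polylogarithmic in the accuracy.
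\end{abstract}

\section{Introduction}

After discretization in space, a linear diffusion problem is solved by applying a matrix exponential to a vector. For the heat equation
\[
u_t=au_{xx},
\]
central differences lead to $\exp(T)$, where $T=\tridiag(\mu,-2\mu,\mu)$ and $\mu=a\Delta t/(\Delta x)^2$. This matrix is nonnegative and its row sums are at most one, which is the discrete maximum principle. Strang and MacNamara \cite{SM} described it as a Toeplitz matrix minus a Hankel matrix. Its entries decay rapidly away from the diagonal \cite{Iserles,BS}. Tatari and Hamadi \cite{TH} combined these facts to construct a $d$-banded approximation from Bessel functions, and proved that it is a contraction in the infinity norm for every $\mu$.

There is a large gap between this method and the classical explicit one. For a fixed tolerance, a band of width $d=O(\sqrt\mu)$ is enough. The three-point Euler method, however, needs $2\mu$ substeps to cover the same time without violating the maximum principle. Since a product of $N$ tridiagonal matrices is $N$-banded, it is natural to ask whether the gap is real.
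\begin{quote}
\emph{How many nonnegative tridiagonal contractions must be multiplied together to match the accuracy of the banded approximation of the exponential?}
\end{quote}
The factors must have the same size as $T$, so no auxiliary vector is available.

Here we show that about $d$ factors are enough, with an \emph{additive} excess that does not depend on the matrix size. Theorem \ref{thm:main} treats every tridiagonal Markov generator, possibly with killing, whose diagonal is constant and large enough. For Toeplitz generators with diagonal $-\lambda$, tolerances $\lambda^{-p}\le\varepsilon\le 1/2$ and large $\lambda$, it determines the least number of factors that works for all sizes to within $8p+18$ (Corollary \ref{cor:toep}). Thus, in this range, the maximum principle costs only a bounded number of steps beyond what the domain of dependence requires. The parabolic step restriction comes from translation invariance, and it disappears once the coefficients may have period two (Theorem \ref{thm:heat}). Theorem \ref{thm:var} allows a rough variable diagonal with large, comparable entries, at the price of a polylogarithmic excess.

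Counts of order $\sqrt\mu$ are known in other models. Polynomial and Krylov methods \cite{HL} and the fixed-order Runge--Kutta--Legendre methods \cite{MBA} achieve them with several vectors and coefficients of both signs. The scheme of Du Fort and Frankel \cite{DF} and the persistent random walk \cite{Gold} replace diffusion by a damped wave, at the cost of an error that decays only algebraically in the number of steps. Lifted Markov chains \cite{DHN,AST} accelerate mixing by enlarging the state space. None of these gives the optimal count for the whole matrix $\exp(T)$ under our constraints.

Exact factorizations form a second line of related work. The Loewner--Whitney theorem \cite{FZ} writes the totally nonnegative $n\times n$ matrix $\exp(T)$ as a product of $O(n)$ nonnegative tridiagonal matrices. De Boor and Pinkus \cite{dBP} bound the number of factors by the bandwidth for totally nonnegative band matrices; see \cite{BFM,Manas} for stochastic versions. These results do not apply to the band truncation of $\exp(T)$, which is in general not totally nonnegative. Strang \cite{Strang} obtains size-independent factorizations of banded matrices with banded inverses, without sign conditions.

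Our construction borrows three ideas. Smoothing before subsampling, as in \cite{BA}, frees half of the grid. The free sites then serve as the accumulators of the Kung--Leiserson systolic array for band matrices \cite{KL}. At the end of a finite grid this array runs out of room, and we complete it with a factorization scheme of Fomin and Zelevinsky \cite{FZ}. The main analytic task is to undo the smoothing to high accuracy while keeping the subsampled matrix totally nonnegative.

The paper is organized as follows. Section \ref{sec:prod} contains the algebraic construction. Sections \ref{sec:const} and \ref{sec:var} treat constant and variable diagonals. Section \ref{sec:heat} concerns the heat equation in one and two dimensions, Section \ref{sec:ex} gives an example, and Section \ref{sec:con} concludes.

\subsubsection*{Notations}
Matrices are indexed by $\I=\Z$ or by a finite interval $\I$. In the finite case we number the sites as $\I=\{2-n,\dots,0,1\}$, so that the last one is odd. The norm $\|\cdot\|$ is the supremum of the absolute row sums, and all matrices have finite norm. Inequalities, absolute values and the parts $X_\pm$ of a matrix $X$ are taken entrywise.

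A \emph{generator} is a tridiagonal matrix with nonnegative off-diagonal entries and nonpositive row sums. A \emph{monotone step} is a nonnegative tridiagonal matrix of norm at most one. We obtain $X^{[d]}$ from $X$ by deleting the entries with $|i-j|>d$, and we put
\[
\tau_d(X)=\|X-X^{[d]}\|.
\]
This is the distance from $X$ to the $d$-banded matrices. In particular,
\begin{equation}\label{eq:lower}
\|X-B_N\cdots B_1\|\ge\tau_N(X)\qquad\text{for all tridiagonal }B_1,\dots,B_N .
\end{equation}
The diagonal projection onto the even sites is $E$, and $G$ is \emph{coarse} if $G=EGE$.

A finite matrix is totally nonnegative (TN) if all its minors are nonnegative, and totally positive if they are positive. For a coarse matrix these terms refer to its restriction to the even sites. We use the following standard facts \cite{Pinkus}. Products, submatrices and limits of TN matrices are TN. Every TN matrix is a limit of totally positive ones. Nonnegative bidiagonal matrices are TN, and so are nonnegative tridiagonal matrices with nonnegative principal minors.

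\section{Products of nonnegative tridiagonal matrices}\label{sec:prod}

We first note that only the norm of the whole product matters. The argument is the usual diagonal normalization; compare \cite[Proposition 2.3]{BFM}.

\begin{lem}\label{lem:norm}
If $P=B_N\cdots B_1$ with nonnegative tridiagonal $B_s$, and $\|P\|\le1$, then $P$ is a product of $N$ monotone steps.
\end{lem}
\begin{proof}
Let $D_0=I$, and let $D_s$ be the diagonal matrix of row sums of $B_s\cdots B_1$. Let $D_s^+$ be obtained by inverting its nonzero entries. Put $B_s'=D_s^+B_sD_{s-1}$ for $s<N$ and $B_N'=B_ND_{N-1}$. For $s<N$ the row sums of $B_s'$ are $0$ or $1$, and those of $B_N'$ are the row sums of $P$. A nonnegative row with sum zero vanishes, so induction gives $B_s'\cdots B_1'=D_s^+B_s\cdots B_1$ for $s<N$. Hence $B_N'\cdots B_1'=P$.
\end{proof}

We need the following result \cite[Theorem 23]{FZ}. Let $(k_1,\dots,k_\ell)$ be a reduced word for the order-reversing permutation of $m$ letters. Then every totally positive $m\times m$ matrix has the form
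\begin{equation}\label{eq:FZ}
F_\ell\cdots F_1D,
\end{equation}
where $D$ is positive diagonal and $F_t$ is the identity except for a nonnegative $2\times2$ block in rows and columns $k_t,k_t+1$. Each $F_t$ is the product of one upper and one lower elementary factor in the scheme of \cite{FZ}.

\begin{lem}\label{lem:array}
Let $G\ge0$ be coarse, and assume that $G$ is TN if $\I$ is finite. For every $r\ge0$, the matrix $G^{[r]}$ is a product of $r+1$ nonnegative tridiagonal matrices.
\end{lem}
\begin{proof}
\emph{The infinite grid.} Let $m=\lfloor r/2\rfloor$ and $M=2m$, so that $G^{[r]}=G^{[M]}$. For $s=1,\dots,M+1$, factor number $s$ acts on the disjoint pairs $(x,x+1)$ with $x\equiv s-1\pmod 2$ by the \emph{gate}
\begin{equation}\label{eq:gate}
(v_x,v_{x+1})\longmapsto(v_{x+1}+G_{ij}v_x,\ v_x),\qquad j=x-s+1,\quad i=x+s-1-M .
\end{equation}
Both $i$ and $j$ are even. Start from $v=Eu$. By induction, after factor $s$ the site $j+s$ holds the \emph{datum} $u_j$, and the site $i+M+1-s$ holds the \emph{accumulator}
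\[
\sum_{j=i+M-2(s-1)}^{i+M}G_{ij}u_j ,
\]
for all even $i,j$. After factor $M+1$ the even sites hold $G^{[M]}u$. Absorbing $E$ into the first and last factors proves the claim. Identity factors may be added if necessary.

\emph{The finite grid.} Scale $G$ so that $\|G\|<1$. Products of $r+1$ monotone steps form a compact set, so by Lemma \ref{lem:norm} and density we may assume that $G$ is totally positive. Decreasing $m$ without changing $G^{[M]}$, we may assume that $m$ is at most the number of even sites. The case $m=0$ is trivial.

Extend $G$ and $u$ by zero. Sites to the left of $\I$ then always hold zero and can be deleted. At the right end, the data with $j\le-M$ and the accumulators with $i\le-M$ never occupy a site beyond $1$. We keep all gates with $i\le-M$ or $j\le-M$. The remaining pairs $(i,j)$ belong to the corner block
\[
G_0=(G_{-2l,-2k})_{0\le l,k<m},
\]
which lies inside the band.

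Datum $j=-2k$, $0\le k<m$, meets the accumulators in increasing order of $i$. It leaves its last kept gate, the one with $i=-M$, at site $1-k$ after factor $k+1$. Accumulator $i=-2k$ meets the data in decreasing order of $j$. It enters its first kept gate, the one with $j=-M$, from site $1-k$ after factor $M-k$. No kept gate touches that site in between. It therefore suffices to apply $G_0$ to the $m$ values at the sites $1,0,\dots,2-m$ during these time intervals.

The free gate positions inside $\I$ are the pairs $(1-k,2-k)$ in factor $s=2-k+2a$, where $1\le k\le a\le m-1$; these are the positions with $j=-2a$, $i>-M$ and $x\le0$. Label such a position by the letter $k$. Listing the positions by increasing $a$, and then by decreasing $k$, respects the time order of any two that share a site. It gives the word
\[
(1)(2,1)\cdots(m-1,\dots,1),
\]
which is a reduced word for the order-reversing permutation. Factor $G_0$ as in \eqref{eq:FZ} and place the blocks $F_t$ in these positions. Absorb $D$ into the outgoing data of the kept gates with $i=-M$. Site $1$ is left unchanged whenever it has no partner. The product is $G^{[M]}$.
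\end{proof}

Next we use an elementary comparison. If $H,K\ge0$ and $K^{[d]}\le P\le K$, then
\begin{equation}\label{eq:sand}
\|H-P\|\le\tau_d(H)+\|H-K\|.
\end{equation}
Indeed, $|H_{ij}-P_{ij}|=|H_{ij}-K_{ij}|$ inside the band, and $|H_{ij}-P_{ij}|\le H_{ij}+|H_{ij}-K_{ij}|$ outside it.

\begin{prop}\label{prop:red}
Let $H\ge0$ with $\|H\|\le1$. Suppose that $\|H-R_1GR_2\|\le\delta$, where $G$ is as in Lemma \ref{lem:array} and each of $R_1,R_2$ is a product of $k$ nonnegative tridiagonal matrices. Then, for every $d\ge0$, there is a product $P$ of $d+4k+1$ monotone steps with
\[
\|H-P\|\le\tau_d(H)+2\delta .
\]
More precisely, $K^{[d]}\le P\le K$ for a matrix $K\ge0$ with $\|K\|\le1$ and $\|H-K\|\le2\delta$.
\end{prop}
\begin{proof}
Take $K=R_1GR_2/(1+\delta)$ and $P=R_1G^{[d+2k]}R_2/(1+\delta)$. Then $\|K\|\le 1$ and $\|H-K\|\le2\delta$. Since $R_1,R_2$ are $k$-banded, the nonnegative matrix $K-P$ vanishes for $|i-j|\le d$. Apply Lemmas \ref{lem:array} and \ref{lem:norm}, and then \eqref{eq:sand}.
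\end{proof}

\section{Exponential of tridiagonal matrices with a constant diagonal}\label{sec:const}

Let $A$ be a generator with $A_{ii}=-\lambda$ for all $i$. This includes $\tridiag(a,-a-c,c)$ with $a,c\ge0$. Changing the diagonal of that Toeplitz matrix only multiplies its exponential by a scalar. Put
\[
Q=I+A/\lambda,\qquad S=\tfrac12(I+Q),\qquad J=2E-I .
\]
Then $Q\ge0$ and $\|Q\|\le1$. Since $Q$ has zero diagonal, $JQ=-QJ$. For an even entire function $g$, the matrix $G=2Eg(Q)$ is therefore coarse, and
\begin{equation}\label{eq:alias}
S^qGS^q=g(Q)\Big(\frac{I+Q}{2}\Big)^{2q}+g(Q)\Big(\frac{I-Q^2}{4}\Big)^{q}J .
\end{equation}
We want the first term to be close to $\exp(A)=e^{\lambda(Q-I)}$ and the second to be small. This suggests $g(z)\approx f(z)+f(-z)$, where
\[
f(z)=4^qe^{\lambda(z-1)}(1+z)^{-2q}.
\]
The function $f(z)+f(-z)$ has poles at $\pm1$. We shall see that they almost cancel against nearby zeros, and that all its other zeros are imaginary. The latter property gives total nonnegativity.

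\subsection{Error analysis}

\begin{lem}\label{lem:g}
Let $q\ge2$ be an integer and $\lambda\ge100q$. There is an entire function
\[
g(z)=g(0)\prod_\nu(1+z^2/y_\nu),\qquad g(0)>0,\quad y_\nu>0,
\]
such that $|g(z)-f(z)|\le e^{-\lambda/6}$ on $\Omega=\{\re z\ge0,\ |z|\le7/4\}$.
\end{lem}
\begin{proof}
Consider the even function
\[
\Phi(z)=e^{\lambda z}(1-z)^{2q}+e^{-\lambda z}(1+z)^{2q}=e^{\lambda z}(1-z)^{2q}\big(1+\xi(z)\big),\qquad \xi(z)=e^{-2\lambda z}\Big(\frac{1+z}{1-z}\Big)^{2q}.
\]
If $x=\re z>0$ and $|z-1|\ge1/2$, then
\[
\Big|\frac{1+z}{1-z}\Big|^2=1+\frac{4x}{|1-z|^2}\le e^{16x},
\]
so $|\xi(z)|<1$. On the circle $\gamma=\{|z-1|=1/2\}$ we have $|\xi|\le\xi_0:=25^qe^{-\lambda}<1/100$. By Rouch\'e's theorem, $\Phi$ has exactly $2q$ zeros $z_1,\dots,z_{2q}$ inside $\gamma$, and it has no other zero with positive real part.

The polynomial $h(z)=\prod_k(z_k-z)$ is real. Define
\begin{equation}\label{eq:g}
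g(z)=\frac{4^qe^{-\lambda}\,\Phi(z)}{h(z)h(-z)}.
\end{equation}
This is an even entire function of exponential type, with $g(0)>0$ and only imaginary zeros. As a function of $z^2$ it has order at most $1/2$, so Hadamard's theorem gives the product formula.

For $|z-1|\ge3/4$, apply the argument principle to $1+\xi(w)$ with the test function $\log\frac{w-z}{1-z}$, which vanishes at the pole $w=1$. Integration by parts gives
\[
h(z)=(1-z)^{2q}e^{\omega(z)},\qquad
\omega(z)=-\frac1{2\pi\mathrm i}\oint_\gamma\frac{\log(1+\xi(w))}{w-z}\,\mathrm dw,\qquad|\omega(z)|\le4\xi_0 .
\]
On $\partial\Omega$ we have $|z-1|\ge3/4$ and $|z+1|\ge1$. Hence, on $\partial\Omega$,
\[
g(z)=\big(f(z)+f(-z)\big)e^{-\omega(z)-\omega(-z)},\qquad |f(z)|\le4^qe^{3\lambda/4},\qquad |f(-z)|\le8^qe^{-\lambda}.
\]
It follows that
\[
|g(z)-f(z)|\le16\xi_0|f(z)|+2|f(-z)|\le1700^qe^{-\lambda/4}\le e^{-\lambda/6}
\]
there. Since $g-f$ is analytic on $\Omega$, the maximum modulus principle completes the proof.
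\end{proof}

\begin{thm}\label{thm:main}
Let $A$ be a generator, finite or infinite, with constant diagonal $-\lambda$. Let $d\ge0$ and $q\ge2$ be integers with $\lambda\ge100q$. There are $N=d+4q+1$ monotone steps such that
\[
\|\exp(A)-B_N\cdots B_1\|\le\tau_d(\exp(A))+4\Big(\frac q\lambda\Big)^{(q-1)/2}.
\]
If $\I=\Z$ and $A$ is Toeplitz, every $B_s$ can be chosen to commute with the shift by two sites.
\end{thm}
\begin{proof}
Take $g$ from Lemma \ref{lem:g} and $G=2Eg(Q)$. The Taylor coefficients of $g$ are nonnegative, so $G\ge0$. Suppose that $\I$ is finite. The restriction of $Q^2$ to the even sites is a product of two rectangular nonnegative bidiagonal matrices, so it is tridiagonal and TN. The restriction of $I+Q^2/y_\nu$ then has nonnegative principal minors and is TN as well. By the product formula, $G$ is TN.

By \eqref{eq:alias}, $S^qGS^q-\exp(A)=\varphi_1(Q)+\varphi_2(Q)J$, where
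\[
\varphi_1(z)=g(z)\Big(\frac{1+z}2\Big)^{2q}-e^{\lambda(z-1)},\qquad \varphi_2(z)=g(z)\Big(\frac{1-z^2}4\Big)^q .
\]
We estimate these functions on the circle $|z|=\rho:=1+1/\lambda$. Let $\re z\ge0$ and $w=(1-z)/(1+z)$. Then $|w|\le1$ and
\begin{align*}
\varphi_1(z)&=(g-f)(z)\,\big(\tfrac{1+z}2\big)^{2q},\\
\varphi_1(-z)&=(g-f)(z)\,\big(\tfrac{1-z}2\big)^{2q}+e^{\lambda(z-1)}w^{2q}-e^{-\lambda(z+1)},\\
\varphi_2(\pm z)&=(g-f)(z)\,\big(\tfrac{1-z^2}4\big)^{q}+e^{\lambda(z-1)}w^{q}.
\end{align*}
Put $y=|1-z|^2/2$. Then $|w|^2\le y$ and $\lambda(\re z-1)=1+1/(2\lambda)-\lambda y$. Maximizing over $y\ge0$ gives
\[
|e^{\lambda(z-1)}w^q|\le2.73\,\beta,\qquad\beta:=\Big(\frac q{2e\lambda}\Big)^{q/2}.
\]
Since $q/\lambda\le1/100$, we have $\beta\ge e^{-\lambda/30}$, and so $e^{-\lambda/6}\le\beta/100$. The polynomials multiplying $g-f$ have modulus at most $2$. Hence $|\varphi_1|,|\varphi_2|\le3\beta$ on the whole circle.

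By Parseval's identity and the Cauchy--Schwarz inequality, the absolute values of the Taylor coefficients of each $\varphi_i$ sum to at most $3\beta(1-\rho^{-2})^{-1/2}\le3\beta\sqrt\lambda$. As $\|Q\|\le1$, we obtain
\[
\|S^qGS^q-\exp(A)\|\le6\beta\sqrt\lambda=6\sqrt q\,(2e)^{-q/2}\Big(\frac q\lambda\Big)^{(q-1)/2}\le2\Big(\frac q\lambda\Big)^{(q-1)/2}.
\]
Now apply Proposition \ref{prop:red} with $R_1=R_2=S^q$. In the infinite Toeplitz case, $S$, $E$, the factors defined by \eqref{eq:gate} and the scalings of Lemma \ref{lem:norm} all commute with the shift by two.
\end{proof}

\subsection{The least number of steps for Toeplitz matrices}

Let $A=\tridiag(a,-a-c,c)$ with $a,c\ge0$ and $\lambda=a+c$. Define $d(\varepsilon)$ as the least $d$ with $\tau_d(\exp(A))\le\varepsilon$ on $\Z$. Let $N_n(\varepsilon)$ be the least number of monotone steps whose product is within $\varepsilon$ of the $n\times n$ exponential, and let $N_\infty(\varepsilon)$ be the same number on $\Z$. We write $N(\varepsilon)$ for either $N_\infty(\varepsilon)$ or $\sup_nN_n(\varepsilon)$; all statements hold for both.

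\begin{cor}\label{cor:toep}
Let $0<\varepsilon\le1/2$. If $q\ge2$ is an integer with $\lambda\ge100q$ and $68\sqrt\lambda\,(q/\lambda)^{(q-1)/2}\le\varepsilon$, then
\[
d(\varepsilon)\le N(\varepsilon)\le d(\varepsilon)+4q+2 .
\]
In particular:
\begin{enumerate}
\item[i)] if $p>0$, $\varepsilon\ge\lambda^{-p}$ and $\lambda\ge\lambda_0(p)$, then $N(\varepsilon)-d(\varepsilon)\le8p+18$;
\item[ii)] if $\lambda\ge200$ and $\lambda\ge100\lceil\log(\lambda/\varepsilon)\rceil$, then $N(\varepsilon)-d(\varepsilon)\le4\log(\lambda/\varepsilon)+6$.
\end{enumerate}
\end{cor}
\begin{proof}
The entries of the finite exponentials increase to those of the infinite one as the interval grows. This follows from $\exp(A)=e^{-\lambda}\sum_m\lambda^mQ^m/m!$. Thus the lower bound follows from \eqref{eq:lower}, and for the upper bound it suffices to estimate $\tau_d$ on $\Z$.

There $\tau_d=\mathbb P(|X|>d)$, where $X$ is a difference of independent Poisson variables with means $c$ and $a$. Its variance is $\lambda$. Its distribution is log-concave, so $\mathbb P(X=j)/\mathbb P(X\ge j)$ is nondecreasing in $j$.

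Let $d=d(\varepsilon)$, so that $\mathbb P(X\le d)\ge1/2$. By Chebyshev's inequality, the integers $j\le d$ within $2\sqrt\lambda$ of the mean carry probability at least $1/4$. One of them therefore has probability at least $1/(16\sqrt\lambda+4)\ge1/(17\sqrt\lambda)$. Consequently
\[
\mathbb P(X=d+1)\ge\mathbb P(X>d)/(17\sqrt\lambda).
\]
The same holds for $-X$, and so $\tau_{d+1}\le\varepsilon-\varepsilon/(17\sqrt\lambda)$. Apply Theorem \ref{thm:main} with bandwidth $d+1$. For i) take $q=\lceil2p\rceil+3$, and for ii) take $q=\lceil\log(\lambda/\varepsilon)\rceil$.
\end{proof}

\section{Tridiagonal matrices with a variable diagonal}\label{sec:var}

In this section $A$ is a generator with
\begin{equation}\label{eq:kappa}
\lambda/\kappa\le-A_{ii}\le\lambda\qquad(i\in\I),
\end{equation}
and we put $\Lambda=\kappa^4\log^5(\kappa/\delta)$ for $0<\delta\le1/3$. No smoothness of the entries is assumed. The relation $JQ=-QJ$ is lost, so we replace subsampling by harmonic interpolation and correct it by a Neumann series.

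\begin{lem}\label{lem:var}
There is an absolute constant $C_0\ge1$ with the following property. If \eqref{eq:kappa} holds and $\lambda\ge C_0\Lambda$, then $\|\exp(A)-R_1GR_2\|\le\delta$, where $G\ge0$ is coarse and $R_1=R_1E$, $R_2=ER_2$ are products of at most $C_0\Lambda$ nonnegative tridiagonal matrices. For finite $\I$, the matrices $R_1$ and $R_2$ are TN.
\end{lem}
\begin{proof}
Let $Q=I+A/\lambda$, $S=(I+Q)/2$ and $\Delta=I-S$. Let $W$ be diagonal, with entries $1/\Delta_{ii}$ at odd sites and $0$ at even sites. Then $\|W\|\le2\kappa$. The tridiagonal matrices
\[
\Pi=I-W\Delta,\qquad\Gamma=I-\Delta W
\]
are nonnegative and satisfy $\Pi=\Pi E$, $\Gamma=E\Gamma$, $\|\Pi\|\le1$ and $\|\Gamma\|\le3\kappa$. Their principal minors are $0$ or $1$, and $S$ is diagonally dominant. So all three are TN when $\I$ is finite.

For an integer $q\ge1$ to be chosen, put
\[
\eta=(12\kappa q)^{-2},\qquad\theta=\eta/4,\qquad l=\lceil9/\eta^2\rceil,\qquad k=ql=O(\kappa^4q^5).
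\]
Assume that $\lambda\ge4k$ and $\theta^2\lambda\ge4q$. All implied constants below are absolute.

\emph{Correcting the interpolation.} Say that $X$ has \emph{weight at most $w$} if $|X|\le\sum_{j\ge0}y_jS^j$ with $y_j\ge0$ and $\sum_jy_j(1+\theta)^j\le w$. Weights are subadditive and submultiplicative, and they bound the norm. By Parseval's identity and the Cauchy--Schwarz inequality, a function $\varphi$ analytic on $|x|\le1+\eta/2$ gives a matrix $\varphi(S)$ of weight at most $3\eta^{-1/2}\max|\varphi|$.

On this disc $b(x)=(1-x)/(1-x+\eta)$ satisfies $|b|\le1$, and
\[
(1-x)(1-b^q)=\eta(b+b^2+\dots+b^q).
\]
Therefore $\chi=I-b(S)^q$ has weight at most $72\kappa q$, and $\Delta\chi$ has weight at most $1/(4\kappa)$. Since $W$ has weight at most $2\kappa$, the series
\[
Y=\sum_{j\ge0}\chi W(\Delta\chi W)^j,\qquad Y'=\sum_{j\ge0}(W\chi\Delta)^jW\chi
\]
converge and have weight at most $288\kappa^2q\le1/\theta$.

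Put $U=I+Y\Delta$ and $V=I+\Delta Y'$. Then $U=I+\chi W\Delta U$ and $V=I+V\Delta W\chi$. These identities give $\|\Delta U\|\le2$, $\|V\Delta\|\le2$ and
\[
\Pi U=I-b(S)^qW\Delta U,\qquad V\Gamma=I-V\Delta W\,b(S)^q .
\]
Expanding $S^l\Delta$ in powers of $Q$ shows that $\|S^l\Delta\|\le2^{-l}\max_j\binom lj\le(l+1)^{-1/2}$. Also $\|(\Delta+\eta I)^{-1}\|\le1/\eta$. Hence $\|S^lb(S)\|\le1/3$, and
\begin{equation}\label{eq:corr}
\|S^k\Pi U-S^k\|\le4\kappa3^{-q},\qquad\|V\Gamma S^k-S^k\|\le4\kappa3^{-q}.
\end{equation}

\emph{Positivity.} Let $\pi_m=e^{-\lambda}\lambda^m/m!$ and $F=\sum_{m\ge k}\pi_mS^{m-k}$. Since $\exp(A/2)=\sum_m\pi_mS^m$, the Poisson tail bound gives
\begin{equation}\label{eq:F}
\|S^kF-\exp(A/2)\|=O(e^{-q}).
\end{equation}
For $m>k$, the coefficient of $S^{m-k}$ in $\Delta F$ is $\pi_m-\pi_{m-1}=(1-m/\lambda)\pi_m$. Separate the terms with $|m-\lambda|\le\theta\lambda$ from the others. This gives $\Delta F=Z+Z'$ with
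\[
|Z|\le\theta F,\qquad \|Z'\|=O(e^{-\theta^2\lambda/4})=O(e^{-q}).
\]
Choose $y_j\ge0$ with $|Y|\le\sum_jy_jS^j$ and $\sum_jy_j(1+\theta)^j\le1/\theta$. Then
\[
|YZ|\le\theta\sum_{j\ge0}\sum_{m\ge k}y_j\pi_mS^{m+j-k}.
\]
If $m+j\le(1+\theta)\lambda$, then $\pi_m\le(1+\theta)^j\pi_{m+j}$. These terms therefore sum to at most $F$. The remaining terms have total norm at most
\[
\theta\sum_jy_j\sum_m\pi_m(1+\theta)^{m+j-(1+\theta)\lambda}\le e^{\theta\lambda}(1+\theta)^{-(1+\theta)\lambda}\le e^{-\theta^2\lambda/3}\le e^{-q}.
\]
Since $UF=F+YZ+YZ'$, we conclude that $\|(UF)_-\|=O(e^{-q}/\theta)$. The same computation applies to $FV=F+ZY'+Z'Y'$.

Together with \eqref{eq:corr} and \eqref{eq:F}, this shows that both $S^k\Pi(UF)_+$ and $(FV)_+\Gamma S^k$ are within $O(\kappa^3q^2e^{-q})$ of $\exp(A/2)$. This error is at most $\delta/3$ for $q=\lceil C_1\log(\kappa/\delta)\rceil$ with a large absolute constant $C_1$. Our assumptions on $\lambda$ then hold if $C_0$ is large. Take
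\[
R_1=S^k\Pi,\qquad G=E(UF)_+(FV)_+E,\qquad R_2=\Gamma S^k.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:var}
There is an absolute constant $C$ with the following property. Let $A$ be a generator satisfying \eqref{eq:kappa}, let $0<\delta\le1/3$, and suppose that $\lambda\ge C\Lambda$. For every $d\ge0$ there is a product $P$ of at most $d+C\Lambda^3$ monotone steps with
\[
\|\exp(A)-P\|\le\tau_d(\exp(A))+\delta .
\]
On $\Z$, at most $d+C\Lambda$ steps are needed.
\end{thm}
\begin{proof}
It suffices to obtain the error $16\delta$, since rescaling $\delta$ changes $\Lambda$ by a bounded factor. On $\Z$, combine Lemma \ref{lem:var} with Proposition \ref{prop:red}.

Let $\I$ be finite. The matrix $G$ of Lemma \ref{lem:var} need not be TN, so we use that lemma only for a short time. Put $s=C_0\Lambda/\lambda\le1/2$ and apply it to $sA$. The Poisson expansion in powers of $Q$ gives $\tau_{d_1}(\exp(sA))\le e^{-s\lambda}\le\delta$ for $d_1=\lceil3s\lambda\rceil$. By \eqref{eq:sand}, a truncation $G'=G^{[r]}$ with $r=O(\Lambda)$ satisfies
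\[
\|\exp(sA)-R_1G'R_2\|\le2\delta .
\]

The matrix $G'$ is a product of $O(r^3)$ nonnegative tridiagonal matrices. To see this, first clear the odd sites. To add $G_{ij}u_j$ to site $i+1$, move $u_j$ next to that site by adjacent exchanges, perform the addition, and undo the exchanges. This takes $O(r)$ factors, acting within distance $r+1$ of $i$. For a fixed offset $j-i$, all $i$ in one residue class modulo $2r+4$ can be treated together. There are $O(r)$ offsets and $O(r)$ classes. A last factor moves the results to the even sites and clears the odd ones.

Now $\exp(A)$ is within $8\delta$ of
\[
(R_1G')\,\big(R_2\exp((1-2s)A)R_1\big)\,(G'R_2).
\]
The exponential of a generator $A'$ is TN, being the limit of the TN matrices $(I+A'/m)^m$. Hence the middle matrix is coarse and TN. Each outer matrix is a product of $O(\Lambda^3)$ nonnegative tridiagonal matrices, and Proposition \ref{prop:red} finishes the proof.
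\end{proof}

\section{Monotone three-point methods and the heat equation}\label{sec:heat}

\subsection{One-dimensional heat equation}

For $T=\tridiag(\mu,-2\mu,\mu)$, a product of monotone steps is an explicit method
\[
U^{(s)}=B_sU^{(s-1)},\qquad s=1,\dots,N .
\]
Every intermediate vector lies between $\min(0,\inf U^{(0)})$ and $\max(0,\sup U^{(0)})$. Only the final vector is meant to approximate the solution. We use $d(\varepsilon)$ and $N(\varepsilon)$ as in Corollary \ref{cor:toep}, with $\lambda=2\mu$.

\begin{thm}\label{thm:heat}
\begin{enumerate}
\item[i)] For fixed $p>0$, uniformly in $\mu^{-p}\le\varepsilon\le1/2$ as $\mu\to\infty$,
\[
N(\varepsilon)=2\sqrt\mu\,\erfc^{-1}(\varepsilon)+O_p(1).
\]
\item[ii)] If $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\mu)$, then $N(\varepsilon)\sim2\sqrt{\mu\log(1/\varepsilon)}$.
\item[iii)] On $\Z$, the counts in i) and ii) are achieved by steps of spatial period two. In contrast, if $\mu>1/2$ and $\varepsilon\le1/2$, any product of $N$ nonnegative tridiagonal Toeplitz matrices within $\varepsilon$ of $\exp(T)$ has
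\[
N\ge(2\mu-1)(1-5\varepsilon).
\]
\end{enumerate}
\end{thm}
\begin{proof}
By Corollary \ref{cor:toep}, it suffices to prove i) and ii) for $d(\varepsilon)$. We have $\tau_d=\mathbb P(|X|>d)$, where $\mathbb P(X=j)=e^{-2\mu}I_j(2\mu)$ and $I_j$ is the modified Bessel function. The derivative of $\tau_d$ in $\mu$ is $2e^{-2\mu}(I_d(2\mu)-I_{d+1}(2\mu))>0$. So $d(\varepsilon)$ is monotone in $\mu$, and we may assume that $\mu$ is an integer.

Then $X$ is a sum of $\mu$ independent identically distributed symmetric variables with finite exponential moments. Cram\'er's theorem \cite[Chapter VIII]{Petrov}, in which the cubic term vanishes by symmetry, gives
\[
\mathbb P(|X|>2y\sqrt\mu)=\erfc(y)\,e^{O(y^4/\mu)}\Big(1+O\Big(\frac{1+y}{\sqrt\mu}\Big)\Big),\qquad0\le y=o(\sqrt\mu).
\]
Taking logarithms proves ii). For $y=O_p(\sqrt{\log\mu})$ the whole correction is $1+O_p((1+y)/\sqrt\mu)$. Since $-(\log\erfc)'(y)$ is at least a positive constant times $1+y$, a shift of $y$ by $O_p(\mu^{-1/2})$ compensates for it. This proves i).

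The first assertion of iii) follows from Theorem \ref{thm:main}. For the second, the symbol $\sigma_s$ of a nonnegative tridiagonal Toeplitz matrix satisfies $\re\sigma_s(\vartheta)\ge\sigma_s(0)\cos\vartheta$ for $0\le\vartheta\le\pi/2$. The symbol of the product is within $\varepsilon$ of $e^{-2\mu(1-\cos\vartheta)}$. Comparing the values at $0$ and at $\cos\vartheta=1-1/(2\mu)$ gives
\[
(1-\varepsilon)\Big(1-\frac1{2\mu}\Big)^N\le e^{-1}+\varepsilon .
\]
Hence $N/(2\mu-1)\ge1-\log(1+e\varepsilon)+\log(1-\varepsilon)\ge1-5\varepsilon$.
\end{proof}

\subsection{Two-dimensional heat equation}

On a rectangular grid the exact propagator is $H=\exp(T_y)\otimes\exp(T_x)$, where $T_x,T_y$ have mesh ratios $\mu_x,\mu_y$. Let $\tau_d^\square$ be the largest row sum of the entries of $H$ outside the $(2d+1)\times(2d+1)$ stencil. No product of $d$ nine-point matrices has error below $\tau^\square_d$.

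\begin{cor}
Let $q\ge2$ be an integer and $\mu=\min(\mu_x,\mu_y)\ge50q$. For every $d\ge0$, some product of $d+4q+1$ nonnegative nine-point contractions is within $\tau_d^\square+8(q/(2\mu))^{(q-1)/2}$ of $H$.
\end{cor}
\begin{proof}
Take the steps $B_s^y\otimes B_s^x$ from Theorem \ref{thm:main}, and let $K_x,K_y$ be the corresponding matrices of Proposition \ref{prop:red}. The product equals $K_y\otimes K_x$ inside the stencil and lies between $0$ and $K_y\otimes K_x$ outside it. Also $\|H-K_y\otimes K_x\|\le8(q/(2\mu))^{(q-1)/2}$. The proof of \eqref{eq:sand} now applies.
\end{proof}

\section{A numerical example}\label{sec:ex}

The following figures are evaluations of the bounds above, not results of an experiment. Let $\mu=10^4$, $d=999$ and $q=8$. For every matrix size, Chernoff's inequality gives
\[
\tau_{999}(\exp(T))\le2\exp\big(2\mu(\cosh\tfrac1{20}-1)-50\big)<2.8\cdot10^{-11}.
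\]
The additional error in Theorem \ref{thm:main} is $4(4\cdot10^{-4})^{7/2}=5.12\cdot10^{-12}$. Thus $1032$ monotone steps reproduce $\exp(T)$ to within $3.4\cdot10^{-11}$, for every size and on $\Z$. By Theorem \ref{thm:heat}, translation-invariant monotone steps on $\Z$ cannot reach this accuracy in fewer than $19\,999$ steps.

\section{Conclusion}\label{sec:con}

For tridiagonal generators with a large constant diagonal, we showed that the accuracy of a $d$-banded approximation of the exponential is matched, up to a small explicit error, by only slightly more than $d$ monotone three-point steps. For the heat equation with polynomially small tolerance, this determines the least number of steps up to an additive constant. The total work is $O(nd)$ when $q=O(d)$, as for a direct banded multiplication. The gain is that every operation is local, acts on one vector, and obeys the maximum principle.

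We have not shown that the excess in Corollary \ref{cor:toep} must grow with $p$. Our results also require $\lambda$ to be at least a constant multiple of $\log(1/\varepsilon)$. The size-independent number of steps for fixed $\lambda$ and $\varepsilon\to0$ is left open.

\end{document}
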